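# On State-Independent Jacobians of Linear Observed Systems with Compact Simple Lie Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The estimation error of a group affine system obeys an exactly linear equation whose Jacobian does not depend on the estimate. On a manifold with connection, exact linearity holds whenever the flow preserves the connection, but the Jacobian depends on the frame in which the error is written. We ask when some frame makes it state-independent, and whether this forces a group structure. For accessible systems with a finite-dimensional simple Lie algebra on compact simply connected manifolds, we give a complete answer. Such a frame exists exactly for invariant systems on groups, for two actions on the seven-sphere, and for the families $SU(n)/SU(2)^k$ with $n\ge 3k+1$ and $Sp(n)/Sp(1)^k$ with $3k\le 2n+1$. Apart from the invariant systems, none of these is group affine, even locally. For every other system in this class, we find the least number of constant states that must be adjoined to obtain such a frame, or show that no number suffices.

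## I. Introduction

Invariant filtering rests on two properties of group affine dynamics [2], [3]. The error between two trajectories is exactly linear in exponential coordinates, and the matrix of this linear equation depends only on the input. Liu and Shen [1] carried the notion of a linear observed system over to manifolds with connection, and related its existence to curvature. Other extensions of group affine systems use synchronous lifts [4] or weak symmetry [5].

On a group, all tangent spaces share a basis of invariant vector fields. A connection supplies no such basis, and [1, Definition 4] leaves the choice of normal frames open. The attitude indicator of [1] shows that the choice matters. Its state lies on $\mathbb S^2$, yet its state-independent error equation has three components. Is the third one necessary? Can a system that is not group affine have a state-independent Jacobian with no extra component? We study these questions with the basis required to be a function of the current estimate, as in the invariant filter.

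The closest earlier results come from geometry. Cartan and Schouten showed that a complete, simply connected, irreducible Riemannian manifold with a flat metric connection of totally skew torsion is a Lie group or $\mathbb S^7$ [6], [7]. The $SU(4)$-invariant connections on $\mathbb S^7$ are described in [8]. Our question leads to invariant flat connections with arbitrary torsion.

Singhof and Wemmer [9] classified the stably parallelizable quotients of simply connected compact simple groups by closed connected subgroups. Every space found below is stably parallelizable and therefore belongs to their list. Their criterion involves virtual representations, whereas ours needs an actual representation of a prescribed dimension. The answers differ. For instance, the Grassmannian of oriented 3-planes in $\mathbb R^6$ is parallelizable [10], but under the rotations of $\mathbb R^6$ no number of extra constant states gives it a state-independent Jacobian.

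Our proof does not use [9]. It uses Dynkin indices [11], in the manner familiar from the study of generic stabilizers [12], [13]. Our contributions, for accessible systems with a finite-dimensional simple Lie algebra on compact simply connected manifolds, are the following:

- we compute, for every such system, the least number of constant states needed for a state-independent Jacobian;
- we list the systems that need none, which include two infinite families with nontrivial isotropy;
- we prove that those with nontrivial isotropy are not group affine for any group structure, even on a small open set.

Section II fixes notation, Section III states the results, Section IV gives explicit error coordinates, and Section V concludes. The proofs are collected in the appendix.

## II. Preliminaries

Consider a smooth system $\dot x=f_u(x)$ on a connected manifold $M$ of dimension $N\ge1$, with piecewise continuous inputs. Its *Lie algebra* $\mathcal L$ is generated by the vector fields $f_u$. The system is *accessible* if $\mathcal L$ spans every tangent space.

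If $M$ is compact and $\mathcal L$ is finite-dimensional, then $\mathcal L$ consists of the fundamental fields $\xi^\sharp$, $\xi\in\mathfrak g$, of an action of the simply connected group $G$ with $\mathfrak g\cong\mathcal L$ [14]. Accessibility makes the action transitive, so $M=G/H$, where $H$ fixes a point $o$. The *isotropy module* is $T_oM=\mathfrak g/\mathfrak h$. If $M$ is simply connected, $H$ is connected.

For compact $G$, the canonical connection of $G/H$ is $G$-invariant, analytic and complete. Its torsion and curvature are parallel, and its exponential maps are onto [15, Ch. X]. These spaces thus meet the hypotheses of [1, Corollary 1].

Now let $\mathfrak g$ be compact and simple. Normalize the invariant form on $\mathfrak g_{\mathbb C}$ so that $(X,X)=2$ for the coroot $X$ of a long root. The *index* of a module $V$ is defined by
$$\operatorname{tr}_V Y^2=2I(V)\,(Y,Y).$$
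It is additive, and $I(\mathfrak g)$ is the dual Coxeter number $h^\vee$. On $\mathfrak g_{\mathbb C}$, the nonzero eigenvalues of $X$ are $\pm2$, once each, and $\pm1$, each $2h^\vee-4$ times. Eigenvalues on real modules always refer to the complexification.

The nontrivial irreducible complex modules with index less than $h^\vee$, or with dimension less than $\dim\mathfrak g$, are known [12], [16]. Up to automorphisms, they are:

- the standard modules of the classical algebras;
- $\Lambda^2$ and $\mathrm{Sym}^2$ for $\mathfrak{su}(n)$, $n\ge3$, and $\Lambda^3$ for $n=6,7,8$;
- $\Lambda^2_0$ for $\mathfrak{sp}(n)$ and $\Lambda^3_0$ for $\mathfrak{sp}(3)$;
- the spin or half-spin modules of $\mathfrak{so}(n)$, $n\le14$;
- the modules of dimension $7,26,27,56$ of $G_2,F_4,E_6,E_7$.

Realifying a module that has no real form doubles its dimension and its index. Hence every nontrivial irreducible *real* module with $I<h^\vee$ or with dimension less than $\dim\mathfrak g$ appears in Table I.

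**Table I. Small real modules, with (real dimension, index)**

| $G$ | $h^\vee$ | Modules |
|---|---|---|
| $SU(n)$, $n\ne4$ | $n$ | $\mathbb C^n$: $(2n,1)$; for $n\ge5$, $\Lambda^2\mathbb C^n$: $(n^2-n,\ n-2)$ |
| $Sp(n)$, $n\ge3$ | $n+1$ | $\mathbb H^n$: $(4n,1)$; $\Lambda^2_0$: $(2n^2-n-1,\ n-1)$ |
| $Spin(n)$, $n\ge5$ | $n-2$ | $\mathbb R^n$: $(n,1)$; spinors: $(8,1)$ for $n\le8$, $(16,2)$ for $n=9$, $(32,4)$ for $n=10$, $(64,8)$ for $n=11,12$ |
| $G_2,F_4,E_6,E_7$ | $4,9,12,18$ | $(7,1)$, $(26,3)$, $(54,6)$, $(112,12)$ respectively |
| $E_8$ | $30$ | none |

## III. Main Theory

We first express state-independence as a condition on a frame, and then as a condition on the isotropy module. These two steps are elementary. The main result solves the latter condition for simple Lie algebras on compact simply connected manifolds. We then compare the resulting systems with group affine ones.

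### A. Adapted Frames and Exact Linearization

A *frame* on an open set is a smooth field of isomorphisms $E(x):\mathbb R^N\to T_xM$. Each $v\in\mathbb R^N$ gives a vector field $Ev$. Define the matrix $A(u,x)$ by
$$[f_u,Ev](x)=-E(x)A(u,x)v. \tag{1}$$

**Definition 1 (Adapted Frame).** A frame is *adapted* to the system if $A(u,x)=A_u$ does not depend on $x$.

**Theorem 1.** Let $E$ be a frame on $M$.

1. For any retraction $R$, the error defined by $x=R_{\hat x}(E(\hat x)e)$ has linearized dynamics $\dot e=A(u,\hat x)e$.
2. If $E$ is adapted, the flow preserves the flat connection for which $E$ is parallel.
3. Suppose $E$ is adapted and the flow consists of affine transformations of a complete connection. If $\hat x_t$ is a trajectory and $\dot e_t=A_{u_t}e_t$, then $\exp_{\hat x_t}(E(\hat x_t)e_t)$ is a trajectory, however large $e_0$ is.

Thus no retraction can compensate for the lack of an adapted frame. When the frame exists, one transition matrix, computed from the input alone, serves all estimates.

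### B. The Defect of a System

**Definition 2 (Defect).** The *$d$-fold padding* of the system is $\dot x=f_u(x)$, $\dot z=0$ on $M\times\mathbb R^d$. The *defect* $\delta$ is the least $d\ge0$ for which the padding has a global adapted frame. If there is none, $\delta=\infty$.

**Theorem 2.** Let a simply connected Lie group $G$ act on $M=G/H$ with $H$ connected, and let $\mathcal L$ be the algebra of its fundamental fields. The following are equivalent:

1. the $d$-fold padding has a global adapted frame;
2. it has an adapted frame on some nonempty open set;
3. $\mathfrak g/\mathfrak h\oplus\mathbb R^d$, with $H$ acting trivially on $\mathbb R^d$, is the restriction of a real $G$-module.

This is a version of Wang's description of invariant connections [17] in the flat case. It shows that the obstruction is local, so it cannot be avoided by working in a chart.

### C. Classification of Systems with Finite Defect

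**Assumption 1.** The manifold $M$ is compact and simply connected, the system is accessible, and $\mathcal L$ is finite-dimensional and simple.

**Theorem 3.** Under Assumption 1, $\delta$ is finite if and only if $G$ is compact and the pair $(G,H)$ is isomorphic to one in Table II. The table gives the value of $\delta$.

**Table II. The systems with finite defect**

| Row | $G/H$ | Range | $\delta$ |
|---|---|---|---|
| 1 | $G/T^k$ | any torus, $k\ge0$ | $k$ |
| 2 | $SU(n)/SU(2)^k$ | $n\ge3$, $1\le k\le n/2$ | $\max(0,\,3k+1-n)$ |
| 3 | $Sp(n)/Sp(1)^k$ | $n\ge2$, $1\le k\le n$ | $\max(0,\,3k-2n-1)$ |
| 4 | $Spin(n)/Spin(n-r)$ | $n\ge5$, $1\le r\le n-3$ | $r(r+1)/2$ |
| 5 | $SU(n)/SU(n-r)$ | $n\ge5$, $1\le r\le n-3$ | $r^2$ |
| 6 | $Sp(n)/Sp(n-r)$ | $1\le r\le n-2$ | $r(2r-1)$ |
| 7 | $Spin(n)/SU(2)$ | $n\ge7$ | $n(n-7)/2+3$, except $8,10,1$ for $n=9,10,12$ |
| 8 | $Spin(n)/SU(3)$ | $n\ge6$ | $n(n-9)/2+8$, except $0,4,5$ for $n=6,9,10$ |
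| 9 | $Spin(n)/G_2$ | $n\ge7$ | $n(n-11)/2+14$, except $3,1$ for $n=9,10$ |
| 10 | $Spin(9)/Spin(7)$, $Spin(10)/SU(4)$ | | $1,\ 2$ |
| 11 | $Spin(12)/SU(2)^2$, $Spin(12)/SU(2)^3$ | | $4,\ 7$ |
| 12 | $G_2/SU(3)$, $G_2/SU(2)$, $F_4/SU(3)$ | | $1,\ 3,\ 8$ |
| 13 | $F_4/Spin(8)$, $E_6/Spin(8)$, $E_7/Spin(8)$ | | $2,\ 4,\ 7$ |

The embeddings in rows 2–6 are the standard block embeddings. In rows 7–11, the factors of $H$ act on mutually orthogonal subspaces of $\mathbb R^n$: $SU(m)$ on $\mathbb C^m$, $G_2$ on $\mathbb R^7$, and $Spin(7)$ on its spin module $\mathbb R^8$. In rows 12 and 13, $H$ is generated by long root subgroups. Every pair is realized by the system $f_u=u^\sharp$, $u\in\mathfrak g$.

**Corollary 1.** Under Assumption 1, the system has an adapted frame, locally or globally, if and only if $G$ is compact and $G/H$ is one of the following:

1. $G$ itself;
2. $\mathbb S^7=SU(4)/SU(3)$ or $\mathbb S^7=Spin(7)/G_2$;
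3. $SU(n)/SU(2)^k$ with $k\ge1$ and $n\ge3k+1$;
4. $Sp(n)/Sp(1)^k$ with $n\ge2$, $k\ge1$ and $3k\le2n+1$.

These are also exactly the simply connected homogeneous spaces of compact simple groups, of positive dimension, that carry an invariant flat connection with arbitrary torsion.

Parallel curvature alone is therefore far from enough for an adapted frame. The symmetric case makes this plain.

**Corollary 2.** Let $M$ be a compact, simply connected, irreducible Riemannian symmetric space, and let $\mathcal L$ be its full algebra of Killing fields. Then $\delta=0$ if $M$ is a Lie group, $\delta=1$ if $M=\mathbb S^n$ with $n\ne3$, and $\delta=\infty$ otherwise.

### D. Zero Defect Does Not Force a Group

The left-invariant frame of a Lie group is adapted to every group affine system [2], [3]. This accounts for case 1 of Corollary 1. The other cases cannot be explained in this way, whatever group or coordinates one tries.

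**Theorem 4.** Suppose the system is accessible, $\mathcal L$ is compact and simple, and $\dim\mathcal L>\dim M$. Then no diffeomorphism from a nonempty open subset of $M$ onto an open subset of a Lie group carries all the $f_u$ to restrictions of group affine vector fields.

Cases 2–4 of Corollary 1 thus have exactly linear errors and state-independent Jacobians in $\dim M$ coordinates, without being locally group affine.

### E. Discussions

If the basis may depend on the past trajectory, it can be carried along by the flow, and the Jacobian becomes zero. The observer must then store the basis, or a group element as in [4]. An adapted frame is what makes this extra observer state unnecessary.

Padding is also different from embedding $M$ in a vector space on which the dynamics is linear. After such an embedding, the tangent error is confined to a subspace that moves with the estimate. The error coordinates of a padded system are unconstrained.

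Like the definitions in [1], our results concern propagation. We make no claim about output or noise Jacobians. Theorem 2 also applies to nonsimple algebras and noncompact spaces, but we do not classify those.

## IV. Examples

*The attitude indicator.* For $\dot q=-\omega^\times q$ on $\mathbb S^2$, row 1 gives $\delta=1$. The map $(q,z)\mapsto e^zq$ identifies the padding with a linear system on $\mathbb R^3\setminus\{0\}$, whose Jacobian is $-\omega^\times$. This is the error equation of [1]. By Theorems 1 and 2, no two-component error has a state-independent Jacobian, even on a small patch of the sphere.

*The seven-sphere.* We use the classical parallelism of $\mathbb S^7$. Let $L_1,\dots,L_7$ be the skew $8\times8$ matrices of left multiplication by the imaginary octonion units. They anticommute and square to $-I$. For an input $u\in\mathfrak{so}(7)$, consider
$$\dot x=\Omega_ux,\qquad \Omega_u=-\tfrac14\sum_{j,k}u_{jk}L_jL_k .$$
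The vectors $\hat x,L_1\hat x,\dots,L_7\hat x$ are orthonormal, so we may write $x=\eta_0\hat x+\sum_{i=1}^7\eta_iL_i\hat x$. Since $[L_i,\Omega_u]=\sum_ku_{ik}L_k$, any two trajectories satisfy
$$\dot\eta_0=0,\qquad \dot\eta=u\eta,\qquad \eta=(\eta_1,\dots,\eta_7).$$
If all of $\mathfrak{so}(8)$ is allowed as input, the defect rises to one.

*The quaternionic family.* Let $H=Sp(1)^k\subset Sp(n)$, and suppose $c=2n+1-3k\ge0$. A tangent vector at $o$ is a skew-Hermitian quaternionic matrix $\xi$ whose first $k$ diagonal entries vanish. Its other diagonal entries contain $3(n-k)=(n-1)+c$ real parameters. Use any linear isomorphism to turn these into a real traceless diagonal and a vector $w\in\mathbb R^c$.

Let $B(\xi)$ be the Hermitian matrix with this diagonal and with the same entries as $\xi$ above it. For $h\in H$ we have $B(h\xi h^*)=hB(\xi)h^*$, and $w$ is unchanged. For $\hat x=\hat gH$ and $x=\hat g\exp(\xi)H$, put $P=\hat gB(\xi)\hat g^*$. Then $(P,w)$ is unaffected by a change of the representative $\hat g$. Under the dynamics induced by $\dot g=ug$, with $u\in\mathfrak{sp}(n)$, the matrix $\xi$ stays constant, so
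$$\dot P=uP-Pu,\qquad \dot w=0.$$
On the 27-dimensional space $Sp(4)/Sp(1)^3$, the 27 components of $P$ are the whole error.

## V. Conclusions

State-independence of the Jacobian is a restriction beyond preserving a connection, and it is strictly weaker than being locally group affine. For accessible systems with a finite-dimensional simple Lie algebra on compact simply connected manifolds, we have determined when it holds and how many constant states restore it when it fails. Besides groups, it holds for two actions on $\mathbb S^7$ and for two infinite families.

## APPENDIX

### A. Proof of Theorem 1

A retraction is the identity to first order. So the linearized error is the solution of the variational equation $\dot w=Df_u\,w$, written as $w=E(\hat x)e$. In coordinates,
$$E\dot e=Df_u\,Ee-DE[f_u]\,e=EA(u,\hat x)e$$
by (1). This proves part 1.

If $E$ is adapted, the flow therefore satisfies $d\Phi^t E(x)=E(\Phi^tx)F_t$, where $\dot F_t=A_{u_t}F_t$ and $F_0=I$. It maps the fields $Ev$ to fields of the same kind, which proves part 2. Affine transformations commute with exponential maps [15, Ch. VI], so
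$$\Phi^t\big(\exp_{\hat x_0}E(\hat x_0)e_0\big)=\exp_{\hat x_t}\big(E(\hat x_t)F_te_0\big).$$
This proves part 3. ∎

### B. Proof of Theorem 2

Clearly 1 implies 2. Assume 2, and let $\mathcal E$ be the vector space of fields $Ev$. The elements of $\mathcal L$ that normalize $\mathcal E$ form a subalgebra containing every $f_u$, so they are all of $\mathcal L$. Thus $\xi\mapsto-[\xi^\sharp,\cdot\,]$ is a representation of $\mathfrak g$ on $\mathcal E$, and it integrates to $G$.

Condition 3 does not depend on the base point, so we may assume that some $(o,z)$ lies in the open set. Evaluation at $(o,z)$ is an isomorphism $\mathcal E\to T_oM\oplus\mathbb R^d$ of $\mathfrak h$-modules. Since $H$ is connected, 3 follows.

Assume 3. Let $\rho$ be the representation of $G$, and let $\iota$ be an $H$-isomorphism from it onto $T_oM\oplus\mathbb R^d$. Put
$$E(go,z)=(dg_o\oplus\mathrm{id})\,\iota\,\rho(g)^{-1}.$$
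This is unchanged under $g\mapsto gh$ for $h\in H$, so it defines a smooth frame. It satisfies $(dg\oplus\mathrm{id})E(x,z)=E(gx,z)\rho(g)$. Hence it is adapted, with $A_u=d\rho(\xi)$ whenever $f_u=\xi^\sharp$. ∎

### C. Proof of Theorem 3 and Its Corollaries

**Lemma 1.** If $\delta<\infty$, then $G$ is compact.

*Proof.* The group $G$ acts with determinant one on every module. By Theorem 2, $H$ acts with determinant one on $\mathfrak g/\mathfrak h$. So $M$ has an invariant volume, which is finite.

Borel's density theorem [18] states that if $G$ is connected, simple and noncompact, and $G/H$ has finite invariant volume, then every $H$-invariant subspace of a finite-dimensional $G$-module is $G$-invariant. For noncompact $G$, this makes $\mathfrak h$ a proper ideal. Then $H$ is trivial and $G\cong M$ is compact, a contradiction. ∎

From now on $G$ is compact. If $H$ is trivial, then $\delta=0$, so assume it is not. For $H$-modules, write $V\equiv V'$ if they are isomorphic after their trivial summands are deleted. A *model* is a real $G$-module $V$ without nonzero $G$-fixed vectors such that $V\equiv\mathfrak g/\mathfrak h$. By Theorem 2 and complete reducibility,
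$$\delta=\min_{V\text{ a model}}\max(0,\ \dim V-\dim M), \tag{2}$$
with $\delta=\infty$ if there is no model.

Fix a model $V$ and put $\kappa=h^\vee-I(V)$. For $Y\in\mathfrak h_{\mathbb C}$ and $p\ge1$,
$$\operatorname{tr}_{\mathfrak h}Y^p=\operatorname{tr}_{\mathfrak g}Y^p-\operatorname{tr}_VY^p. \tag{3}$$

**Lemma 2.** Either $H$ is a torus, or $H$ is semisimple and every irreducible summand of $V$ is in Table I. Every torus has $\delta=\dim H$.

*Proof.* By (3), the Killing form of $\mathfrak h$ is $2\kappa(\cdot,\cdot)$. If $\mathfrak h$ has a nonzero center, then $\kappa=0$ and $\mathfrak h$ is abelian. Otherwise $\kappa>0$, so every summand of $V$ has index less than $h^\vee$.

For a torus, $\mathfrak g$ is a model, and every model has index $h^\vee$. Each entry of Table I has a ratio of dimension to index greater than $\dim\mathfrak g/h^\vee$. A model of dimension less than $\dim\mathfrak g$ would be a sum of such entries, which is therefore impossible. Now apply (2). ∎

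Let $\mathfrak h=\bigoplus\mathfrak h_i$ be semisimple, with simple ideals of dual Coxeter numbers $h_i^\vee$. Let $X_i$ be the coroot of a long root of $\mathfrak h_i$. Then $j_i=(X_i,X_i)/2$ is a positive integer, the Dynkin index of $\mathfrak h_i$ in $\mathfrak g$. Equation (3) with $p=2,4$ gives
$$h_i^\vee=j_i\kappa,\qquad \operatorname{tr}_{\mathfrak g}X_i^4-\operatorname{tr}_VX_i^4=24+4j_i\kappa. \tag{4}$$

**Lemma 3.** For $G=SU(n)$, $n\ne4$, and $G=Sp(n)$, $n\ge3$, the semisimple subgroups with a model and their defects are those of rows 2, 3, 5 and 6.

*Proof.* Let $W$ be the standard complex module, and let $\Lambda$ be the second module in the relevant row of Table I. Since $I(V)<h^\vee$, we have $V=aW_{\mathbb R}\oplus\epsilon\Lambda$ with $\epsilon\in\{0,1\}$.

Let $\chi(t)=\operatorname{tr}_Wt^{X_i}$, a symmetric Laurent polynomial. Modulo constants, the character of $\mathfrak g$ minus that of $V$ is
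$$\begin{cases}\chi(t)^2-2a\chi(t), & G=SU(n),\ \epsilon=0,\\ \tfrac12\big(\chi(t)^2+\chi(t^2)\big)-2a\chi(t), & G=Sp(n),\ \epsilon=0,\\ \chi(t^2)-2a\chi(t), & \epsilon=1.\end{cases}$$
It must equal $t^2+t^{-2}+(2h_i^\vee-4)(t+t^{-1})$. Comparing leading terms gives $\chi(t)=t+t^{-1}+\text{const}$.

Hence $\mathfrak h_i$ has exactly one nontrivial constituent $W_i$ in $W$, and its realification has index one. By Table I, $W_i$ is the standard module of $\mathfrak{su}(m)$ or $\mathfrak{sp}(m)$. By Schur's lemma, the other ideals act trivially on $W_i$. So the $W_i$ are mutually orthogonal.

If $\epsilon=1$, the coefficient of $t$ gives $-2a=2h_i^\vee-4$. Thus $a=0$, every ideal is $\mathfrak{su}(2)$, and $H=SU(2)^k$ is block diagonal. Conversely, for this $H$, the same computation on a maximal torus shows that the nonzero weights of $\mathfrak g$ minus those of $\Lambda$ are the doubled nonzero weights of $W$. These are the roots of $H$, so $\Lambda$ is a model.

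If $\epsilon=0$, every nontrivial constituent of $(\mathfrak g/\mathfrak h)_{\mathbb C}$ is some $W_i$ or $W_i^*$. Two ideals would contribute $W_1\otimes W_2^*$, so $\mathfrak h$ is simple. In $SU(n)$, the algebra $\mathfrak{sp}(m)$ with $m\ge2$ would contribute $\Lambda_0^2W_1$. In $Sp(n)$, the module $W_1$ must be self-dual. Thus $H=SU(n-r)$ or $Sp(n-r)$, respectively. In both cases $\mathfrak g/\mathfrak h\equiv rW_{\mathbb R}$, so $V$ is a model exactly when $a=r$.

Formula (2) gives the stated values. For $H=SU(2)$, the model $\Lambda$ is the smaller one when both exist. For $SU(3)/SU(2)$, the model $W_{\mathbb R}$ gives $\delta=1$, as in row 2. ∎

Next let $G=Spin(n)$, $n\ge5$. Write $V=a\mathbb R^n\oplus S$, where $S$ is a sum of spinor modules of total index $b$. Then
$$\dim S=8b,\qquad a+b=n-2-\kappa.$$
If $S\ne0$, then $n\le12$. Moreover $b\in\{2,4,6\}$ for $n=9$, $b=4$ for $n=10$, and $b=8$ for $n=11,12$.

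Let $\pm\lambda_1,\dots,\pm\lambda_\ell$ be the eigenvalues of $X_i$ on $\mathbb C^n$, with an additional zero if $n$ is odd. Here $\lambda_1\ge\dots\ge\lambda_\ell\ge0$ are integers and $\sum\lambda_s^2=2j_i$.

**Lemma 4.** Either $\lambda=(1,1,0,\dots,0)$, or $\lambda=(2,0,\dots,0)$ and $S=0$, or $\lambda=(1,1,1,1)$ with $n=8$ and $S\neq0$.

*Proof.* Suppose first that $n\ge10$ and $S\ne0$. Put $j=j_i$ and $p_4=\sum\lambda_s^4\ge2j$. Summing over weights gives
$$\operatorname{tr}_{\mathfrak g}X_i^4=(2n-16)p_4+48j^2,\quad \operatorname{tr}_{\mathbb R^n}X_i^4=2p_4,\quad \operatorname{tr}_SX_i^4=b(6j^2-p_4).$$
Since $4\le b\le8$, equation (4) yields
$$24+4j\kappa=(2\kappa+3b-12)p_4+6(8-b)j^2\ \ge\ 4j\kappa+24j.$$
So $j=1$ and $\lambda=(1,1,0,\dots,0)$.

Now suppose $S=0$ or $n\le9$. Recall that the eigenvalues of $X_i$ are the weights of an $\mathfrak{sl}_2$-module. If $\lambda_2=0$, this forces $\lambda_1\le2$, and $\lambda_1^2=2j_i$ gives $\lambda_1=2$. The eigenvalues are then even on $\mathfrak g$ and odd on spinors, so $S=0$.

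Let $\lambda_2>0$. The largest eigenvalue on $\mathfrak g$ is $\lambda_1+\lambda_2\ge2$, and it does not occur on $\mathbb R^n$. If it does not occur on $S$ either, its eigenspace lies in $\mathfrak h_{\mathbb C}$. It then equals $2$ and is simple, so $\lambda=(1,1,0,\dots,0)$.

If it occurs on $S$, then $\ell\le4$ and $\frac12\sum\lambda_s\ge\lambda_1+\lambda_2$. This forces $\ell=4$ and $\lambda_1=\dots=\lambda_4$. A common value of at least $3$ would require a smaller positive weight, and the value $2$ would require four zero weights. So $\lambda=(1,1,1,1)$. For $n=9$, the eigenvalue $2$ then has multiplicity six on $\mathfrak g$, one on $\mathfrak h$ and at most three on $V$, which is impossible. Hence $n=8$. ∎

**Lemma 5.** For $G=Spin(n)$, $n\ge5$, the semisimple subgroups with a model and their defects are those of rows 4 and 7–11, together with $Spin(5)/SU(2)$ and $Spin(6)/SU(2)$, which have $\delta=0$.

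*Proof.* If the last case of Lemma 4 occurs, apply a triality automorphism to $(H,V)$ that turns $\lambda$ into $(2,0,0,0)$. Then $S=0$, and that case no longer occurs for any ideal. So we may assume that each ideal is a standard $\mathfrak{so}(3)$ or has $j_i=1$.

If $j_i=1$, then $\mathbb R^n$ has index one as an $\mathfrak h_i$-module. By Table I, the subspace $W_i\subset\mathbb R^n$ moved by $\mathfrak h_i$ is irreducible. In all cases, $(\mathfrak h_i,W_i)$ is one of
$$(\mathfrak{so}(m),\mathbb R^m),\quad(\mathfrak{su}(m),\mathbb C^m),\quad(\mathfrak{sp}(m),\mathbb H^m),\quad(\mathfrak g_2,\mathbb R^7),\quad(\mathfrak{spin}(7),\mathbb R^8).$$
Two subspaces $W_i,W_k$ are orthogonal or equal. If they are equal, each of the two ideals acts irreducibly and lies in the commutant of the other. By Schur's lemma they are then the two ideals of a standard $\mathfrak{so}(4)$.

*Step 1: $S=0$.* Orthogonal subspaces $W_1,W_2$ would give a summand $W_1\otimes W_2$ of $\mathfrak g/\mathfrak h$ that has no constituent in $V$. So there is a single $W_1$, and
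$$\mathfrak g/\mathfrak h\equiv\mathfrak{so}(W_1)/\mathfrak h\ \oplus\ (n-\dim W_1)W_1.$$
Up to trivial summands, this must be a multiple of $W_1$. That fails for $\mathfrak{su}(m)$ with $m\ge4$, for $\mathfrak{sp}(m)$ with $m\ge2$, and for $\mathfrak{spin}(7)$. In these cases $\mathfrak{so}(W_1)/\mathfrak h$ contains $\Lambda^2\mathbb C^m$, $\Lambda^2_0$ and $\mathbb R^7$, respectively. It holds for $\mathfrak{so}(m)$ with $m\ge3$, and for $\mathfrak{su}(2)$, $\mathfrak{su}(3)$ and $\mathfrak g_2$.

*Step 2: standard orthogonal subalgebras.* If $\mathfrak h$ contains a standard $\mathfrak{so}(m)$ with $m\ge3$, then $H$ contains the nontrivial element of the kernel of $Spin(n)\to SO(n)$. This element acts trivially on $\mathfrak g/\mathfrak h$ and as $-1$ on $S$, so $S=0$. By Step 1, $H=Spin(n-r)$, and its only model is $r\mathbb R^n$. This gives row 4.

*Step 3: $\mathfrak h=\mathfrak{su}(2),\mathfrak{su}(3),\mathfrak g_2$ acting on $\mathbb C^2,\mathbb C^3,\mathbb R^7$.* Here $\kappa=2,3,4$. Restricting spinors through $Spin(4)$, $Spin(6)$ and $Spin(7)$ shows that they too are multiples of $W_1$, up to trivial summands. So $V$ is a model exactly when it has the right index, $a+b=n-2-\kappa$. In that case
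$$\dim V-\dim M=\tfrac12n(n-3-2\kappa)+\dim\mathfrak h-(n-8)b.$$
Taking $b=0$ is optimal, with three exceptions. For $n=9$, the best values are $b=4,4,2$ for $\kappa=2,3,4$. For $n=10$, the best value is $b=4$. For $n=12$ and $\kappa=2$, it is $b=8$. Formula (2) gives rows 7–9, and it gives $\delta=0$ for $\mathfrak{su}(2)$ when $n=5,6$.

*Step 4: the remaining cases.* Now $S\ne0$, the $W_i$ are mutually orthogonal, no ideal is a standard $\mathfrak{so}(m)$, and $h_i^\vee=\kappa$ for all $i$. From $2\le\kappa\le n-2-b$, we get $\kappa\le4$ for $n=10$, no solution for $n=11$, and $\kappa=2$ for $n=12$.

These bounds exclude $\mathfrak{su}(m)$ with $m\ge5$ and $\mathfrak{sp}(m)$ with $m\ge3$. They also exclude two ideals with $\kappa\ge3$, which would need $n\ge12$. There remain $\mathfrak{spin}(7)$, $\mathfrak{su}(4)$, $\mathfrak{sp}(2)$ and $\mathfrak{su}(2)^2$ acting on $\Delta=\mathbb R^8$, and $\mathfrak{su}(2)^3$ acting on $\mathbb R^{12}$.

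The first four are the triality images of the standard $\mathfrak{so}(\kappa+2)\subset\mathfrak{so}(8)$, for $\kappa=5,4,3,2$. For $n=8$ they therefore belong to row 4. For $n\ge9$, the module $S$ restricts to $b/2$ copies of each half-spin module of $Spin(8)$. Hence
$$\mathfrak g/\mathfrak h\equiv(n-8)\Delta\oplus(6-\kappa)\mathbb R^{\kappa+2},\qquad V\equiv\big(a+\tfrac b2\big)\Delta\oplus\tfrac b2\,\mathbb R^{\kappa+2}.$$
The modules $\Delta$ and $\mathbb R^{\kappa+2}$ have no common constituent. So $V$ is a model exactly when $b=12-2\kappa$ and $a=n-14+\kappa$. The solutions are $(n,\kappa)=(9,5),(10,4),(12,2)$, all with $a=0$. Their defects are $16-15$, $32-30$ and $64-60$.

For $\mathfrak{su}(2)^3\subset\mathfrak{so}(12)$, we have $a=0$, $b=8$ and
$$(\mathfrak g/\mathfrak h)_{\mathbb C}\equiv4\bigoplus_{i<k}\mathbb C_i^2\otimes\mathbb C_k^2.$$
Each $\mathfrak h_i$ acts on one half-spin module of $\mathfrak{so}(W_i)$ as on $\mathbb C^2$, and trivially on the other. One complex half-spin module of $\mathfrak{so}(12)$ is the sum of the triple tensor products with an even number of nontrivial factors. It is therefore $\equiv2\bigoplus_{i<k}\mathbb C_i^2\otimes\mathbb C_k^2$. Its realification is a model, and $\delta=64-57$. This completes rows 10 and 11. ∎

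**Lemma 6.** For exceptional $G$, the semisimple subgroups with a model and their defects are those of rows 12 and 13.

*Proof.* A model is nonzero, because $\mathfrak h$ is not an ideal. So Table I excludes $E_8$.

Every invariant quartic polynomial on an exceptional algebra is a multiple of $(Y,Y)^2$. The coroot of a long root of $\mathfrak g$ has only the eigenvalues $0,\pm1$ on the exceptional modules of Table I. Evaluating there determines the multiple, and (3) becomes
$$\operatorname{tr}_{\mathfrak h}Y^4=(6+\kappa)(Y,Y)^2,\qquad Y\in\mathfrak h_{\mathbb C}. \tag{5}$$
The left side is additive over ideals, whereas the right side would have cross terms. So $\mathfrak h$ is simple. Taking $Y=X_1$ gives $24+4j_1\kappa=(24+4\kappa)j_1^2$. Thus $j_1=1$, and $\mathfrak h$ has dual Coxeter number $\kappa$.

By Table I, $\kappa\in\{2,3\}$ for $G_2$, $\kappa\in\{3,6\}$ for $F_4$, and $\kappa=6$ for $E_6$ and $E_7$. The possible types of $\mathfrak h$ are $A_1$ for $\kappa=2$, then $A_2,C_2$ for $\kappa=3$, and $A_5,C_5,D_4$ for $\kappa=6$.

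Evaluate (5) at the sum of the coroots of two orthogonal long roots of $\mathfrak h$. For $C_2,A_5,C_5$ the left sides are $96,144,120$ and the right sides are $144,192,192$. So only $A_1,A_2,D_4$ remain.

Choose nested maximal tori. Every coroot of $\mathfrak h$ is a vector of square length two in the coroot lattice of $G$, so it is the coroot of a long root of $\mathfrak g$. Its eigenspace for the eigenvalue $2$ is the corresponding root space. Thus $\mathfrak h$ is generated by a subsystem of long roots. In each of our cases this subsystem is unique up to the Weyl group [11], which leaves the six pairs of rows 12 and 13.

Write $V_m$ for the module of dimension $m$ in Table I, and $Q$ for the sum of the three 8-dimensional modules of $Spin(8)$. The standard branching rules give:

- for $G_2/SU(3)$, $\mathfrak g/\mathfrak h\equiv\mathbb C^3\equiv V_7$;
- for $G_2/SU(2)$, $\mathfrak g/\mathfrak h\equiv2\mathbb C^2\equiv2V_7$;
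- for $F_4/SU(3)$, $\mathfrak g/\mathfrak h\equiv6\mathbb C^3\equiv2V_{26}$;
- for $Spin(8)$ in $F_4,E_6,E_7$, $\mathfrak g/\mathfrak h\equiv Q,2Q,4Q\equiv V_{26},V_{54},V_{112}$, respectively.

Each model is determined by its index. The six spaces have dimensions $6,11,44,24,50,105$, and (2) gives the stated defects. ∎

*Proof of Theorem 3.* Combine Lemmas 1–6, treating $Sp(2)$ as $Spin(5)$ and $SU(4)$ as $Spin(6)$. For these two groups, the cases $k=1,2$ of rows 3 and 2 are $H=SU(2)$ and $H=Spin(4)$. Lemma 5 gives the defects $0,1$ for $Sp(2)$ and $0,3$ for $SU(4)$, in agreement with those rows. ∎

*Proof of Corollary 1.* Read off the zeros of Table II and apply Theorem 2. For the last assertion, an adapted frame gives an invariant flat connection by Theorem 1. Conversely, a flat connection on a simply connected manifold has a global parallel frame. If the connection is invariant, $G$ preserves the space of parallel fields, so this frame is adapted. ∎

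*Proof of Corollary 2.* On a compact simple group, the Killing fields are sums of left- and right-invariant fields, so the left-invariant frame is adapted. Otherwise $G$ is simple and $\mathfrak g/\mathfrak h$ is irreducible. The pairs in Table II with irreducible isotropy module are, up to isomorphism, $SU(2)/T^1$, $Spin(n)/Spin(n-1)$, $Spin(7)/G_2$ and $G_2/SU(3)$. All are round spheres. The full Killing algebra of a sphere other than $\mathbb S^3$ has $\delta=1$ by rows 1 and 4. ∎

### D. Proof of Theorem 4

Suppose such a diffeomorphism exists on an open set $U$. Pulling back the left-invariant fields gives an $N$-dimensional Lie algebra $\mathfrak n$ of vector fields on $U$. It is spanned by a frame and normalized by $\mathcal L$.

Fix $o\in U$. On $U$, each $\xi\in\mathcal L$ splits uniquely as $\xi=c(\xi)+Z(\xi)$, where $c(\xi)\in\mathfrak n$ and $Z(\xi)$ vanishes at $o$. By accessibility, $c$ is onto. Expanding $[\xi,\zeta]$ shows that $Z$ is a homomorphism and that
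$$c([\xi,\zeta])=[Z(\xi),c(\zeta)]-[Z(\zeta),c(\xi)]+[c(\xi),c(\zeta)]. \tag{6}$$

Let $\mathfrak s$ be the quotient of $\mathfrak n$ by its radical. Derivations preserve the radical, so $\xi\mapsto\operatorname{ad}\xi$ and $\xi\mapsto\operatorname{ad}Z(\xi)$ induce homomorphisms $\mathcal L\to\operatorname{Der}\mathfrak s\cong\mathfrak s$. Both vanish, since $\mathcal L$ is simple and $\dim\mathfrak s\le N<\dim\mathcal L$. Their difference is induced by $\operatorname{ad}c(\xi)$, and $c$ is onto. Hence $\mathfrak s=0$.

Thus $\mathfrak n$ is solvable, and $\mathfrak a=\mathfrak n/[\mathfrak n,\mathfrak n]$ is nonzero. It is an $\mathcal L$-module through $Z$. By (6), $c$ induces a surjective cocycle $\mathcal L\to\mathfrak a$. By Whitehead's lemma, this cocycle is $\xi\mapsto\xi\cdot v$ for some $v\in\mathfrak a$, so $\mathfrak a=\mathcal L\cdot v$.

Since $\mathcal L$ is compact and simple, it acts on $\mathfrak a$ by skew operators for some inner product. Then $v$ is orthogonal to $\mathcal L\cdot v=\mathfrak a$. So $v=0$ and $\mathfrak a=0$, a contradiction. ∎
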